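# Exact Asymptotic Minimax Risk for Generalizing CATEs with Trial-Only Covariates over Periodic Sobolev Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

DR-Learners for generalizing conditional average treatment effects (CATEs) from a nested trial are usually judged against an oracle that knows the nuisance functions. We ask how far this benchmark can be improved, particularly by covariates measured only in the trial. We find the exact asymptotic constant of the minimax excess risk when the effect modifiers are uniform on a torus, and the CATE and covariate density are Sobolev-smooth in them. We assume bounded outcomes, Hölder nuisance functions, strong overlap, and known treatment and participation probabilities.

The variance of the efficient pseudo-outcome splits among three sources: the outcome, the trial-only covariates and the selection covariates. The roughness of the CATE splits among the same sources. The efficient oracle benchmark is minimax if and only if each source is allowed a share of the roughness at least as large as its share of the variance. A source that contributes no roughness drops out of the constant, even if that source is the outcome noise.

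A cross-fitted learner with three filters comes arbitrarily close to the constant. It also does so with estimated participation probabilities, under a product-rate condition. In an example, every second-stage regression of the efficient oracle pseudo-outcome loses an arbitrarily large factor.

## 1 Introduction

When a randomized trial is nested in a cohort, treatment effects can be generalized to the population that the cohort represents (Dahabreh et al., 2019). For the target-population CATE (pCATE), the standard method regresses a doubly robust pseudo-outcome on the effect modifiers (Robertson et al., 2023; Wen et al., 2026). Rodriguez, Lehmann and Diaz-Ordaz (2026) study this gDR-Learner with cross-fitted nuisance estimates and compare its excess risk with an oracle rate. They also propose an enriched learner that uses trial-only covariates, such as biomarkers. Their simulations show no consistent gain from enriching the gDR-Learner, and they give no lower bound on the attainable risk.

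For average effects, the value of trial-only covariates is known. Zeng et al. (2023) derive an efficiency bound with three terms, due to the outcome, the trial-only covariates and the covariates observed in everyone. For CATEs, lower bounds such as those of Kennedy et al. (2024) and Liu and Neykov (2026) concern rates. Asymptotic variances are available for particular second-stage smoothers (Fan et al., 2022; Wen et al., 2026), but they do not bound the risk of other estimators. There is reason to expect improvements. Marginal integration can remove variation due to the remaining covariates (Newey, 1994; Linton and Nielsen, 1995), and a correct parametric outcome model can lower the pointwise variance of a CATE estimator (Li et al., 2022).

Here, we determine the minimax excess risk, including its constant, in a periodic Sobolev model with uniformly distributed effect modifiers and known design probabilities. In this model trial-only covariates leave the rate unchanged, but they can reduce the constant by an arbitrarily large factor. We obtain a necessary and sufficient condition for the variance of the efficient pseudo-outcome to be the right benchmark. We also determine when the enriched oracle benchmark is attainable if only the trial-only covariates are constrained.

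Our constant extends that of Pinsker (1980). Related extensions cover heteroscedastic regression (Efromovich and Pinsker, 1996), additive models (Horowitz et al., 2006) and vector-valued signals (Matsuda, 2022). We use the known duality between linear filters and Gaussian priors under several quadratic constraints (see Juditsky and Nemirovski, 2018), and the van Trees approach to Pinsker's bound (Belitser and Levit, 1995). The new step is to show that the nonparametric generalization problem has the same constant as a Gaussian problem with three noise sources, although the decomposition into sources is unknown and varies with the effect modifiers.

Section 2 defines the model and Section 3 gives the constant. Section 4 constructs the learner, and Section 5 shows that a better second-stage regression cannot replace it. Proofs are in the Web Appendices.

## 2 Estimands and model

### 2.1 Set-up and notation

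We observe $n$ i.i.d. copies of $O=(X,S,SZ,SA,SY)$, where $S$ indicates trial participation, $A$ is a binary treatment and $Y$ is the outcome. The covariates $X=(V,W)$ are observed for everyone, and $Z$ is observed only in the trial. In the notation of Rodriguez et al. (2026), $V=X_\tau$, $W=X_S\setminus X_\tau$ and $Z=X_P$. Let $U=(W,Z)$ have conditional density $p(u\mid v)$ in the target population.

Trial-only covariates affect neither participation nor assignment:
$$
\mathbb P(S=1\mid X,Z)=\omega(X),\qquad \mathbb P(A=1\mid X,Z,S=1)=\pi(X).
$$
Let $\mu_a(X,Z)=\mathbb E[Y\mid X,Z,A=a,S=1]$, and set
$$
\delta=\mu_1-\mu_0,\qquad g(X)=\mathbb E[\delta\mid X],\qquad \tau(V)=\mathbb E[g(X)\mid V].
$$
Under the identification assumptions of Rodriguez et al. (2026), $\tau$ is the pCATE. The excess risk of $\widehat\tau$ is $\|\widehat\tau-\tau\|^2$, where $\|\cdot\|$ is the $L_2(P)$ norm.

### 2.2 Three sources of variance

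Write $H=(A-\pi)/\{\pi(1-\pi)\}$, $b_1=\delta-g$ and $b_2=g-\tau$. Define
$$
\psi_0=\frac{SH}{\omega}(Y-\mu_A),\qquad \psi_1=\frac S\omega\,b_1,\qquad \psi_2=b_2. \tag{1}
$$
Given $V$, these variables have mean zero and are uncorrelated. They represent outcome noise, effect modification by $Z$, and effect modification by $W$. The efficient pseudo-outcome (Zeng et al., 2023) and the enriched pseudo-outcome (Rodriguez et al., 2026) are
$$
\varphi_{\rm eff}=\tau+\psi_0+\psi_1+\psi_2,\qquad \varphi_{\rm enr}=\tau+\psi_0+\psi_2 .
$$
The standard pseudo-outcome $\varphi_{\rm gDR}$ is $\varphi_{\rm enr}$ with $\mu_a$ replaced by $\mathbb E[\mu_a\mid X]$. It equals $\varphi_{\rm eff}$ plus an uncorrelated prognostic term.

### 2.3 Three sources of roughness

Fix $\gamma>0$. On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\Lambda$ multiply the $k$th Fourier coefficient by $|k|^\gamma$. Thus $\Lambda$ is a derivative of order $\gamma$, always acting on $v$. Since $\tau(v)=\int\delta(v,u)p(u\mid v)\,du$, the pCATE varies because the treatment effect changes or because the mix of patients changes. We separate these contributions by defining
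$$
m_j(v)=\int b_j(v,u)\,\Lambda p(u\mid v)\,du\quad(j=1,2),\qquad m_0=\Lambda\tau-m_1-m_2. \tag{2}
$$
As $\int\Lambda p\,du=0$, we have $m_0=\int\{\Lambda(\delta p)-\delta\Lambda p\}\,du$.

**Assumption 1 (Regularity).** For constants $K$ and $0<\alpha<\min(\gamma,1)$:

(a) **Design.** $V$ is uniform on $\mathbb T^d$. Both $W$ and $Z$ take values in unit cubes of fixed positive dimension, and $1/K\le p\le K$.

(b) **Boundedness and overlap.** $|Y|\le K$, and $\omega,\pi,1-\pi\ge 1/K$.

(c) **Nuisance regularity.** The functions $\mu_0,\mu_1,p$ are $\alpha$-Hölder in $(v,u)$ with constant $K$, and $\iint(\Lambda p)^2\,du\,dv\le K^2$.

**Assumption 2 (Variance and roughness).** Fix $s_j>0$, $M_j\ge0$ and $0<L\le M_0+M_1+M_2$, together with a compact set $\mathcal K\subset L_2(\mathbb T^d)$ containing zero. Then $\|\Lambda\tau\|\le L$ and, for $j=0,1,2$,
$$
\mathbb E\psi_j^2\le s_j,\qquad \min_{f\in\mathcal K}\|m_j-f\|\le M_j .
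$$

Let $\mathcal P$ be the set of laws satisfying both assumptions. The ratio $M_j/L$ bounds the share of roughness due to source $j$. The convention $L\le\sum_jM_j$ prevents these bounds from implicitly reducing $L$. One may take $\mathcal K=\{0\}$; a larger set allows lower-order terms to be disregarded.

**Remark.** Each source vanishes under a familiar condition.

- If $\delta$ does not depend on $v$, then $m_0=0$. Here $V$ modifies the effect only through its association with $U$, as in effect modification by proxy (VanderWeele and Robins, 2007).
- If $Z\perp V\mid W$, then $m_1=0$.
- If $W\perp V$, then $m_2=0$.

Exact restrictions are not needed. For a suitable $\mathcal K$, we may take $M_1=M_2=0$ if $p$ has any Sobolev smoothness greater than $\gamma$ in $v$, and $M_0=0$ if $\delta$ is sufficiently smooth in $v$ (Web Appendix D).

## 3 The Minimax Risk for the Population CATE

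### 3.1 The exact constant

Let $\mathbf 1=(1,1,1)^\top$ and $N=\operatorname{diag}(s_0,s_1,s_2)$. For $\lambda=(\lambda_\tau,\lambda_0,\lambda_1,\lambda_2)\in(0,\infty)^4$ and $a\ge0$, put
$$
Q_\lambda=\lambda_\tau\mathbf 1\mathbf 1^\top+\operatorname{diag}(\lambda_0,\lambda_1,\lambda_2),
$$
$$
D_\lambda(a)=\min\left\{c^\top Nc:\ c\in\mathbb R^3,\ (\mathbf 1-c)^\top Q_\lambda^{-1}(\mathbf 1-c)\le a^2\right\}. \tag{3}
$$
The vector $c$ contains one shrinkage factor for each source at a given frequency. The objective is the resulting variance, and the constraint controls the bias. Define
$$
R^*=\inf_\lambda\left\{\lambda_\tau L^2+\sum_{j=0}^2\lambda_jM_j^2+\int_{\mathbb R^d}D_\lambda(|\xi|^\gamma)\,d\xi\right\}. \tag{4}
$$

**Theorem 1 (Exact minimax excess risk).** *Let $\mathcal P$ be defined by Assumptions 1 and 2, with $K$ sufficiently large in terms of the other constants. Then*
$$
\lim_{n\to\infty}n^{2\gamma/(2\gamma+d)}\inf_{\widehat\tau}\sup_{P\in\mathcal P}\mathbb E\|\widehat\tau-\tau\|^2=R^*,
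$$
*where the infimum is over all estimators that are given the data and the functions $\omega$ and $\pi$.*

The upper bound is proved in Web Appendix B and the lower bound in Web Appendix C. The lower bound applies in particular when $\omega$ is unknown. Its proof uses laws in which participation depends on $W$ alone, so it holds for any overlap between $X_S$ and $X_\tau$. The limit does not depend on $K$, $\alpha$, $\mathcal K$ or the dimension of $U$.

### 3.2 Comparison with the oracle benchmarks

In Gaussian white-noise regression with variance $\sigma^2$ and $\|\Lambda\tau\|\le L$, the minimax constant is (Pinsker, 1980)
$$
\Pi(\sigma^2)=\min_{t>0}\left\{t^2L^2+C_{\gamma,d}\,\sigma^2t^{-d/\gamma}\right\},\qquad C_{\gamma,d}=\int(1-|\xi|^\gamma)_+^2\,d\xi .
$$
It is proportional to $(\sigma^2)^{2\gamma/(2\gamma+d)}$. We call $\Pi(\sigma^2)$ the *oracle benchmark* of a pseudo-outcome with residual variance $\sigma^2$. With $s=s_0+s_1+s_2$, the efficient benchmark is $\Pi(s)$ and the enriched benchmark is $\Pi(s_0+s_2)$.

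Define the effective variance $s^*$ by $R^*=\Pi(s^*)$. Let $J=\{j:M_j>0\}$ and $s_J=\sum_{j\in J}s_j$.

**Theorem 2 (When the benchmarks are sharp).** *For constants as in Assumption 2:*

*(a) If $0\le x_j\le M_j/L$ and $\sum_jx_j=1$, then $s^*\ge(\sum_jx_j^2/s_j)^{-1}$.*

*(b) We have $s^*\le s_J$, with equality if and only if $M_j/L\ge s_j/s_J$ for every $j\in J$. In particular,*
$$
s^*=s\quad\Longleftrightarrow\quad \frac{M_j}{L}\ge\frac{s_j}{s}\quad\text{for }j=0,1,2. \tag{5}
$$

*(c) If $M_0,M_2\ge L$, then $s^*\ge s_0+s_2$, with equality if and only if $M_1=0$.*

The proof is in Web Appendix A. Table 1 lists some consequences.

**Table 1.** Effective variance when the indicated $M_j$ vanish and the others are at least $L$.

| Vanishing bounds | A sufficient condition | $s^*$ |
|---|---|---|
| None | No further restriction | $s_0+s_1+s_2$ |
| $M_1$ | $Z$ independent of $V$ given $W$ | $s_0+s_2$ |
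| $M_1,M_2$ | Covariate density smoother than order $\gamma$ | $s_0$ |
| $M_0$ | $\delta$ sufficiently smooth in $v$ | $s_1+s_2$ |
| $M_0,M_2$ | As above, with $W$ independent of $V$ | $s_1$ |

Suppose first that $M_0,M_2\ge L$, so that only the trial-only covariates are materially constrained. The enriched benchmark is then attainable exactly when $M_1=0$. For $0<M_1/L<s_1/s$, the minimax constant lies strictly between the enriched and efficient benchmarks. Once $M_1/L$ reaches $s_1/s$, the full cost of $\psi_1$ is unavoidable, although the enriched pseudo-outcome omits it.

In the last two rows, the outcome variance does not enter the constant. The outcomes are needed only for the low frequencies of $\tau$ and for a consistent estimate of $\delta$. The remaining frequencies can be learned from the covariates.

## 4 A Componentwise gDR-Learner

### 4.1 Construction

The form of (3) suggests smoothing the three terms of (1) differently. This cannot be done directly, because each has conditional mean zero and so carries no signal. We first freeze the dependence of $b_j$ on $v$ within small regions. The conditional mean of the frozen function then tracks changes in the covariate distribution.

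Set $h=n^{-1/(2\gamma+d)}$. For a bounded even function $c$ on $\mathbb R^d$, let $T_c$ multiply the $k$th Fourier coefficient by $c(hk)$. If $c$ has compact support, its kernel is $\kappa_c(v)=\sum_{k\in\mathbb Z^d}c(hk)e^{2\pi ik\cdot v}$.

The learner has two tuning parameters, $\lambda$ and $r\in(0,1]$. Let $c^\lambda(\xi)$ solve (3) at $a=|\xi|^\gamma$, and define the filters
$$
(c_0,c_1,c_2)^\top=\mathbf 1-\rho\,(\mathbf 1-c^\lambda),\qquad \rho(\xi)=\min(1,|\xi|/r). \tag{6}
$$
Choose finitely many nonzero continuous functions $\chi_\ell$ with $\sum_\ell\chi_\ell^2=1$ and supports of diameter at most $r$. Partition the sample into a fixed number, at least two, of nearly equal folds.

**Algorithm 1 (Cross-fitted componentwise gDR-Learner).** Carry out steps 1–3 for each fold, fitting all functions on the other folds.

1. Fit $\widehat\mu_a,\widehat\omega,\widehat g$ and a pilot $\widetilde\tau$. Set $\widehat b_1=\widehat\mu_1-\widehat\mu_0-\widehat g$, $\widehat b_2=\widehat g-\widetilde\tau$ and
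$$
\widehat\varphi=\frac{S}{\widehat\omega}\{H(Y-\widehat\mu_A)+\widehat b_1\}+\widehat g .
$$
2. For $j=1,2$ and each $\ell$, compute
$$
\widehat b_{j\ell}(u)=\int\widehat b_j(v,u)\chi_\ell(v)^2\,dv\Big/\int\chi_\ell^2 .
$$
Fit an estimate $\widehat\Gamma_\ell$ of $\Gamma^\dagger_\ell(X)=\mathbb E[\widehat b_{1\ell}(U)\mid X,S=1]$, treating $\widehat b_{1\ell}$ as fixed.
3. On the held-out fold, form
$$
\widehat\psi_{1\ell}=\frac S{\widehat\omega}(\widehat b_{1\ell}-\widehat\Gamma_\ell)+\widehat\Gamma_\ell,\qquad
\widehat\psi_{2\ell}=\widehat b_{2\ell}(W),\qquad
\widehat\psi_{0\ell}=\widehat\varphi-\widetilde\tau-\widehat\psi_{1\ell}-\widehat\psi_{2\ell}.
$$
4. Return $\widehat\tau=\sum_\ell\chi_\ell^2\widehat\tau_\ell$, where
$$
\widehat\tau_\ell(v)=\frac1n\sum_{i=1}^n\left\{T_{c_0}\widetilde\tau(v)+\sum_{j=0}^2\kappa_{c_j}(v-V_i)\widehat\psi_{j\ell}(O_i)\right\} \tag{7}
$$
and the $i$th summand uses the fits that exclude unit $i$.

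If the three filters are equal, the frozen terms cancel and (7) is a DR-Learner (Kennedy, 2023) based on $\varphi_{\rm eff}$.

### 4.2 Excess risk

**Assumption 3 (Nuisance estimation).** The function $\pi$ is known. The fits and $1/\widehat\omega$ are bounded by a constant. The fits $\widehat\mu_a,\widehat\omega,\widehat g,\widetilde\tau,\widehat\Gamma_\ell$ are mean-square consistent for $\mu_a,\omega,g,\tau,\Gamma_\ell^\dagger$, and
$$
\mathbb E\|(\widehat\omega-\omega)(\widehat g-g)\|^2+\sum_\ell\mathbb E\|(\widehat\omega-\omega)(\widehat\Gamma_\ell-\Gamma^\dagger_\ell)\|^2=o(h^{2\gamma}).
$$

The last condition concerns norms of products and can be checked using $L_4$ rates. It is automatic when $\widehat\omega=\omega$.

**Theorem 3 (Excess risk of the componentwise learner).** *For every $\varepsilon>0$, there are $\lambda$ and $r$, depending only on $\varepsilon$ and the constants of $\mathcal P$, with the following property. If Assumption 3 holds uniformly over $\mathcal P'\subseteq\mathcal P$, then*
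$$
\limsup_{n\to\infty}n^{2\gamma/(2\gamma+d)}\sup_{P\in\mathcal P'}\mathbb E\|\widehat\tau-\tau\|^2\le R^*+\varepsilon .
$$

## 5 Example: Information Lost in the Pseudo-Outcome

The benchmarks of Section 3.2 come from Gaussian regression. One might hope that a nonlinear second stage could beat them by exploiting the distribution of the pseudo-outcome. The next result shows that the loss can occur before the second stage begins.

**Proposition 4.** *Let $s_j=k_j/12$ for positive integers $k_j$, with $\dim Z=k_1$ and $\dim W=k_2$. Let $\mathcal P$ be as in Theorem 1, with $K$ sufficiently large. For a sequence of estimators, write*
$$
\mathcal R=\liminf_{n\to\infty} n^{2\gamma/(2\gamma+d)}\sup_{P\in\mathcal P}\mathbb E\|\widehat\tau-\tau\|^2.
$$

*(a) If $\widehat\tau$ uses the data only through the pairs $(V_i,\varphi_{\rm eff}(O_i))$, computed with the true nuisance functions, then $\mathcal R\ge\Pi(s)$. The same holds for $\varphi_{\rm gDR}$.*

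*(b) If $M_2=0$ and $\widehat\tau$ does not use $Z$, then $\mathcal R\ge\Pi(s_0+s_1)$.*

The example, given in Web Appendix C.3, is a trial that enrols its whole cohort. The loss therefore has nothing to do with unstable weights.

For instance, take $d=1$, $\gamma=2$, $(k_0,k_1,k_2)=(30,1,1)$, $M_0=M_2=0$ and $M_1=L$. Then $s^*=s_1=s/32$. Asymptotically, every second-stage regression of the oracle gDR pseudo-outcome has at least $32^{4/5}=16$ times the minimax risk. As $k_0$ grows, this factor is unbounded. By part (b), so is the cost of discarding the trial-only covariate.

## 6 Discussion

In the model studied here, matching the oracle DR-Learner does not establish efficiency. The cost of each source of variance depends on how much of the pCATE's roughness it can explain, and (5) says exactly when smoothing the efficient pseudo-outcome as a whole is optimal. A biomarker that explains little outcome variation can still be very valuable if its distribution accounts for the fine-scale variation of the pCATE.

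Our results concern constants for fixed model parameters and give no guarantee at small trial sizes. They use a uniform periodic design and participation probabilities bounded away from zero, and the filters depend on the constants of the class. We have not treated general designs, data-driven tuning, or selection covariates observed only in an auxiliary sample.

## Web Appendix A: The Variational Problem

### A.1 A least favourable covariance

For $a>0$, substitute $c=\mathbf 1-aG$ in (3). This gives a strictly convex problem on the fixed compact set $\{G:G^\top Q_\lambda^{-1}G\le1\}$. Its solution is unique, bounded and continuous in $a>0$. Hence $c^\lambda$ and $D_\lambda$ are continuous, including at zero. Also, $D_\lambda$ is nonincreasing, $D_\lambda\le s$, and $c^\lambda=0$ when $a^2\ge\mathbf 1^\top Q_\lambda^{-1}\mathbf 1$.

For a positive semidefinite matrix $\Theta$, define
$$
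\begin{aligned}
\mathcal B(\Theta)&=\min_c\{c^\top Nc+(\mathbf 1-c)^\top\Theta(\mathbf 1-c)\}\\
&=\mathbf 1^\top\Theta^{1/2}(I+\Theta^{1/2}N^{-1}\Theta^{1/2})^{-1}\Theta^{1/2}\mathbf 1 .
\end{aligned}\tag{S1}
$$
Both expressions are the posterior variance of $\mathbf 1^\top x$ when $x\sim\mathcal N(0,\Theta)$ is observed with independent $\mathcal N(0,N)$ noise. The first shows that $\mathcal B$ is concave, with $\mathcal B(0)=0$.

**Lemma 1.** *For every $\varepsilon>0$, there is a radial step function $\Theta(\xi)\succeq0$ of bounded support, with entries vanishing outside $J\times J$, such that*
$$
\int|\xi|^{2\gamma}\mathbf 1^\top\Theta\mathbf 1\,d\xi<L^2,\qquad
\int|\xi|^{2\gamma}\Theta_{jj}\,d\xi<M_j^2\quad(j\in J),\qquad
\int\mathcal B(\Theta)\,d\xi\ge R^*-\varepsilon .
$$

*Proof.* Let $D^J_\lambda$ and $R_J^*$ denote (3) and (4) with the coordinates outside $J$ deleted. Sending $\lambda_j\to\infty$ for $j\notin J$ costs nothing in (4). It makes $Q_\lambda^{-1}$ converge to the inverse of the $J\times J$ block, padded with zeros. Taking $c_j=0$ outside $J$ gives $\limsup D_\lambda(a)\le D_\lambda^J(a')$ whenever $a'<a$. Continuity and dominated convergence yield $R^*\le R_J^*$. We may therefore delete those coordinates and assume that all $M_j$ are positive.

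Fix $\lambda$ and $a>0$, and let $c$ solve (3). Since $(\mathbf 1-c)(\mathbf 1-c)^\top\preceq a^2Q_\lambda$,
$$
\mathcal B(\Theta)-a^2\operatorname{tr}(Q_\lambda\Theta)\le D_\lambda(a). \tag{S2}
$$
We show that equality is attained. Put $x=Q_\lambda^{-1}(\mathbf 1-c)$. The Karush–Kuhn–Tucker conditions give $t\ge0$ with $Nc=tx$ and $t\,x^\top(\mathbf 1-c)=ta^2$. The matrix $\Theta_a=(t/a^2)xx^\top$ satisfies $\Theta_a(\mathbf 1-c)=Nc$, so $c$ also minimizes (S1). Thus
$$
\mathcal B(\Theta_a)=D_\lambda(a)+ta^2,\qquad a^2\operatorname{tr}(Q_\lambda\Theta_a)=ta^2 .
$$

For a radial step function $\Theta$ of bounded support, let $y(\Theta)$ be the vector of the constrained integrals in the lemma. Define
$$
\Phi(y)=\sup\left\{\int\mathcal B(\Theta)\,d\xi:\ y(\Theta)\le y\right\}.
$$
This function is concave and nondecreasing on the nonnegative orthant, and it is finite by (S2). It therefore has a supergradient $\lambda\ge0$ at the interior point $y^*=(L^2,(M_j^2)_j)$.

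Let $\lambda'$ be $\lambda$ with $\eta>0$ added to each coordinate. For every $\Theta$, the supergradient inequality gives
$$
\Phi(y^*)\ge\lambda^\top y^*+\int\left\{\mathcal B(\Theta)-|\xi|^{2\gamma}\operatorname{tr}(Q_{\lambda'}\Theta)\right\}d\xi .
$$
Cover the support of $D_{\lambda'}(|\xi|^\gamma)$ by thin shells. On each shell take the matrix $\Theta_a$ for $\lambda'$, with $a$ the largest value of $|\xi|^\gamma$ there. The integrand is then at least $D_{\lambda'}(a)$. Refining the shells gives
$$
\Phi(y^*)\ge\lambda^\top y^*+\int D_{\lambda'}(|\xi|^\gamma)\,d\xi\ge R^*-\eta\|y^*\|_1 .
$$
Hence $\Phi(y^*)\ge R^*$. Multiplying a nearly optimal $\Theta$ by $1-\eta$ makes the constraints strict. By concavity, it retains at least a fraction $1-\eta$ of the objective. ∎

### A.2 Proof of Theorem 2

(a) Fix $\lambda$ and put $t^2=x^\top Q_\lambda x$, so that $t^2L^2\le\lambda_\tau L^2+\sum_j\lambda_jM_j^2$. For $c$ feasible in (3), Cauchy–Schwarz gives
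$$
|1-x^\top c|\le ta,\qquad (x^\top c)^2\le c^\top Nc\sum_jx_j^2/s_j .
$$
Thus $D_\lambda(a)\ge(1-ta)_+^2/\sum_j(x_j^2/s_j)$. Substituting in (4) proves the claim.

(b) For $t>0$ and $t_j\ge0$, take $c_j=\{1-(t+t_j)a\}_+$. Then $1-c_j=\min(1,ta)+\beta_j$, with $0\le\beta_j\le t_ja$. For every vector $z$,
$$
|z^\top(\mathbf 1-c)|\le a\Big(t|\mathbf 1^\top z|+\sum_jt_j|z_j|\Big)
\le a\Big(\frac{t^2}{\lambda_\tau}+\sum_j\frac{t_j^2}{\lambda_j}\Big)^{1/2}(z^\top Q_\lambda z)^{1/2}.
$$
So $c$ is feasible if $t^2/\lambda_\tau+\sum_jt_j^2/\lambda_j\le1$. Taking the infimum over such $\lambda$ yields
$$
R^*\le\Big(tL+\sum_jt_jM_j\Big)^2+C_{\gamma,d}\sum_js_j(t+t_j)^{-d/\gamma}. \tag{S3}
$$
Let $t_j\to\infty$ outside $J$. At $t_j=0$ for $j\in J$ and the optimal $t$, the right side equals $\Pi(s_J)$. By the first-order condition for $t$, its derivative in $t_j$ there is
$$
2tL^2\left(\frac{M_j}L-\frac{s_j}{s_J}\right).
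$$
If one of these derivatives is negative, then $s^*<s_J$. Otherwise, part (a) with $x_j=s_j/s_J$ on $J$ gives equality.

(c) Take $x_0$ and $x_2$ proportional to $s_0$ and $s_2$, with sum $1-x_1$. Part (a) gives
$$
\frac1{s^*}\le\frac{(1-x_1)^2}{s_0+s_2}+\frac{x_1^2}{s_1}.
$$
The choice $x_1=0$ proves the inequality. If $M_1>0$, a small positive $x_1$ makes it strict. If $M_1=0$, equality follows from (b). ∎

## Web Appendix B: Learner Error Bounds

### B.1 Localization

**Lemma 2.** *Let $\chi$ be continuous on $\mathbb T^d$. If $G$ is bounded and uniformly continuous, then $\|\chi T_G-T_G\chi\|_{\rm op}\to0$ as $h\to0$. If $c$ is continuous with compact support, then*
$$
\sup_{v'}h^d\int|\chi(v)-\chi(v')|^2|\kappa_c(v-v')|^2\,dv\to0 .
$$

*Proof.* For $\chi(v)=e^{2\pi il\cdot v}$, the two quantities are
$$
\sup_k|G(hk+hl)-G(hk)|\qquad\text{and}\qquad h^d\sum_k|c(hk-hl)-c(hk)|^2 .
$$
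Both tend to zero. The first quantity and the square root of the second are seminorms in $\chi$, bounded by $C\|\chi\|_\infty$ uniformly in $h\le1$. Uniform approximation by trigonometric polynomials completes the proof. ∎

### B.2 Proof of Theorem 3

All $o(\cdot)$ terms are uniform in $P$, with $\lambda$ and $r$ fixed.

Let $b_{j\ell},\Gamma_\ell,\psi_{j\ell},\bar\tau_\ell$ and $\bar\tau$ be the objects in Algorithm 1 computed from the true nuisance functions, with pilot $\tau$. By Jensen's inequality,
$$
\mathbb E\|\bar\tau-\tau\|^2\le\sum_\ell\|\chi_\ell(\mathbb E\bar\tau_\ell-\tau)\|^2+\sum_\ell\int\chi_\ell^2\operatorname{Var}(\bar\tau_\ell). \tag{S4}
$$
In bounding these two terms, constants $C$ may depend on $\lambda$ but not on $r$ or the partition.

Assumption 1 makes $b_1$ and $b_2$ uniformly $\alpha$-Hölder. Also $\mathbb E[b_1\mid X]=0$. Whenever $V\in\operatorname{supp}\chi_\ell$, we therefore have
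$$
|b_{j\ell}-b_j|+|\Gamma_\ell|\le Cr^\alpha\quad(j=1,2),\qquad |\psi_{j\ell}-\psi_j|\le Cr^\alpha\quad(j=0,1,2). \tag{S5}
$$

**Bias.** Define
$$
t_{j\ell}(v)=\int b_{j\ell}(u)p(u\mid v)\,du\quad(j=1,2),\qquad t_{0\ell}=\tau-t_{1\ell}-t_{2\ell}.
$$
Since $V$ is uniform, $\mathbb E\bar\tau_\ell=\sum_jT_{c_j}t_{j\ell}$.

Put $G_j(\xi)=\{1-c_j(\xi)\}/|\xi|^\gamma$, with $G_j(0)=0$. By (6) and Web Appendix A.1, $G$ is continuous, vanishes at infinity, and satisfies $G^\top Q_\lambda^{-1}G\le\rho^2$. Moreover,
$$
\mathbb E\bar\tau_\ell-\tau=-h^\gamma\sum_jT_{G_j}\Lambda t_{j\ell}.
$$
The functions $\Lambda t_{j\ell}$ are uniformly bounded in $L_2$. Write $F_{j\ell}=\chi_\ell\Lambda t_{j\ell}$. Lemma 2, followed by Cauchy–Schwarz at each frequency, gives
$$
\begin{aligned}
h^{-2\gamma}\sum_\ell\|\chi_\ell(\mathbb E\bar\tau_\ell-\tau)\|^2
&=\sum_\ell\Big\|\sum_jT_{G_j}F_{j\ell}\Big\|^2+o(1)\\
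&\le\lambda_\tau\sum_\ell\Big\|\sum_jF_{j\ell}\Big\|^2+\sum_j\lambda_j\sum_\ell\|T_\rho F_{j\ell}\|^2+o(1).
\end{aligned}
$$
Since $\sum_jF_{j\ell}=\chi_\ell\Lambda\tau$, the first term is at most $\lambda_\tau L^2$.

By (2) and (S5), on $\operatorname{supp}\chi_\ell$ we have
$$
|\Lambda t_{j\ell}(v)-m_j(v)|\le Cr^\alpha\Big\{\int(\Lambda p(u\mid v))^2du\Big\}^{1/2}\qquad(j=0,1,2).
$$
Choose $m_j'\in\mathcal K$ with $\|m_j-m_j'\|\le M_j$. Using $\|T_\rho\|_{\rm op}\le1$ and $\sum_\ell\chi_\ell^2=1$,
$$
\Big(\sum_\ell\|T_\rho F_{j\ell}\|^2\Big)^{1/2}\le M_j+Cr^\alpha+\Big(\sum_\ell\|T_\rho(\chi_\ell m_j')\|^2\Big)^{1/2}.
$$
As $\rho(0)=0$, the operators $T_\rho$ tend to zero strongly, and hence uniformly on compact sets. The last term is therefore $o(1)$. The bias term in (S4) is at most
$$
h^{2\gamma}\Big\{\lambda_\tau L^2+\sum_j\lambda_jM_j^2+Cr^\alpha+o(1)\Big\}. \tag{S6}
$$

**Variance.** Since $n^{-1}=h^{2\gamma+d}$, the variance term in (S4), divided by $h^{2\gamma}$, is at most
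$$
h^d\sum_\ell\mathbb E\int\chi_\ell(v)^2\Big\{\sum_j\kappa_{c_j}(v-V)\psi_{j\ell}\Big\}^2dv .
$$
The $\psi_{j\ell}$ are bounded, so Lemma 2 allows us to replace $\chi_\ell(v)$ by $\chi_\ell(V)$ at a cost of $o(1)$. Parseval's identity, (S5) and orthogonality of the $\psi_j$ then give
$$
h^d\sum_k\sum_\ell\mathbb E\Big[\chi_\ell(V)^2\Big\{\sum_jc_j(hk)\psi_{j\ell}\Big\}^2\Big]
\le\int c^\top Nc\,d\xi+Cr^\alpha+o(1).
$$
By convexity and (6), $c^\top Nc\le D_\lambda(|\xi|^\gamma)+s\,\mathbb I(|\xi|<r)$. Together with (S6), this bounds $h^{-2\gamma}\mathbb E\|\bar\tau-\tau\|^2$ by the expression in braces in (4), plus $Cr^\alpha+o(1)$. Choosing $\lambda$ and then $r$ makes the bound at most $R^*+\varepsilon+o(1)$.

**Estimated nuisances.** Constants may now depend on $r$. Jensen's inequality and $p\ge1/K$ give
$$
\|\widehat b_{j\ell}-b_{j\ell}\|_{L_2(du)}\le C\|\widehat b_j-b_j\|.
$$
The bound for $j=1$ also controls $\|\Gamma_\ell^\dagger-\Gamma_\ell\|$. Assumption 3 therefore implies $\mathbb E\|\widehat\psi_{j\ell}-\psi_{j\ell}\|^2\to0$ for all $j$ and $\ell$.

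Consider one fold's contribution to $\widehat\tau_\ell-\bar\tau_\ell$, conditional on the other folds. Its integrated variance is at most $Cn^{-1}h^{-d}\sum_j\|\widehat\psi_{j\ell}-\psi_{j\ell}\|^2$, which has expectation $o(h^{2\gamma})$. Its mean is the fold's sample fraction times
$$
T_{c_0}\mathbb E[\widehat\varphi-\varphi_{\rm eff}\mid V]+\sum_{j=1}^2T_{c_j-c_0}\mathbb E[\widehat\psi_{j\ell}-\psi_{j\ell}\mid V].
$$
Write $d_{j\ell}(v)=\int(\widehat b_{j\ell}-b_{j\ell})p\,du$. Iterated expectation gives
$$
\begin{aligned}
\mathbb E[\widehat\varphi-\varphi_{\rm eff}\mid V]&=\mathbb E[(\omega/\widehat\omega-1)(g-\widehat g)\mid V],\\
\mathbb E[\widehat\psi_{1\ell}-\psi_{1\ell}\mid V]&=d_{1\ell}+\mathbb E[(\omega/\widehat\omega-1)(\Gamma_\ell^\dagger-\widehat\Gamma_\ell)\mid V],\\
\mathbb E[\widehat\psi_{2\ell}-\psi_{2\ell}\mid V]&=d_{2\ell}.
\end{aligned}
$$
The product terms have mean square $o(h^{2\gamma})$ by Assumption 3. For the remaining terms, $|c_j-c_0|\le C|\xi|^\gamma$ gives
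$$
\|T_{c_j-c_0}d_{j\ell}\|\le Ch^\gamma\|\Lambda d_{j\ell}\|\le CKh^\gamma\|\widehat b_{j\ell}-b_{j\ell}\|_{L_2(du)} .
$$
Summing over the finitely many folds and regions yields $\mathbb E\|\widehat\tau-\bar\tau\|^2=o(h^{2\gamma})$. ∎

### B.3 Upper bound in Theorem 1

Take $\widehat\omega=\omega$. Estimate $\mu_a$ by cell averages in trial arm $a$, and $p$ by a histogram weighted by $S/\omega$. Use cubes whose diameters tend to zero and whose number is $o(n)$. Truncate the estimates to $[-K,K]$ and $[1/K,K]$, respectively.

Under Assumption 1, these estimates are mean-square consistent uniformly over $\mathcal P$. Define $\widehat g,\widetilde\tau,\widehat\Gamma_\ell$ by substituting them into the defining integrals. All denominators are at least $1/K$, so Assumption 3 holds uniformly over $\mathcal P$. Apply Theorem 3 and let $\varepsilon\to0$. ∎

## Web Appendix C: Lower Bounds

### C.1 An exactly linear submodel

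Start from any law in which:

- $V$ is uniform and independent of the other variables, and $Y$ is bounded;
- $p,\omega,\pi,1-\pi$ are bounded away from zero;
- $p,\omega,\pi,\mu_a$ and $\sigma_a^2=\operatorname{Var}(Y\mid U,A=a,S=1)$ are Lipschitz;
- $\mathbb E\psi_j^2=s_j$ for each $j$.

Such a law exists. Take $U$ uniform, $\omega$ constant, $\pi=1/2$ and
$$
Y=(A-\tfrac12)\{a_0\epsilon+a_1(Z_1-\tfrac12)+a_2(W_1-\tfrac12)\},
$$
where $\epsilon$ is an independent random sign, and choose the $a_j$ to match the variances.

Fix $\varepsilon\in(0,1)$ and multiply $Y$ by $(1-\varepsilon)^{1/2}$. Call the resulting law $P^\circ$, and mark its quantities with $\circ$. Its variances are $s_j^\circ=(1-\varepsilon)s_j$.

For a vector $\theta=(\theta_0,\theta_1,\theta_2)$ of trigonometric polynomials in $v$, put
$$
f_1=\frac{b_1^\circ}{\omega s_1^\circ},\qquad f_2=\frac{b_2^\circ}{s_2^\circ},\qquad q_\theta=1+\theta_1f_1+\theta_2f_2 .
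$$
Define $P_\theta$ by keeping $\omega$, $\pi$ and the law of $V$, and setting $p_\theta=p^\circ q_\theta$. In the trial, multiply the conditional law of $Y$ by $1+\theta_0\psi_0^\circ/(s_0^\circ q_\theta)$. These are probability laws when $\|\theta\|_\infty$ is small.

Since $\mathbb E^\circ[f_1\mid W]=0$, the observed-data likelihood ratio, for both values of $S$, is
$$
\frac{dP_\theta}{dP^\circ}(O)=1+\sum_{j=0}^2\theta_j(V)\frac{\psi_j^\circ}{s_j^\circ}. \tag{S7}
$$
The treatment contrast is
$$
\delta_\theta=\delta^\circ+\frac{\theta_0}{s_0^\circ q_\theta}\cdot\frac1\omega\left\{\frac{(\sigma_1^\circ)^2}\pi+\frac{(\sigma_0^\circ)^2}{1-\pi}\right\}.
$$
The factor after the dot has $P^\circ$-mean $s_0^\circ$. Also $\mathbb E^\circ[b_i^\circ f_j]=\mathbb I(i=j)$ for $i,j\in\{1,2\}$. Integrating against $p^\circ q_\theta$ therefore gives
$$
\tau_\theta=\tau^\circ+\theta_0+\theta_1+\theta_2, \tag{S8}
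$$
where $\tau^\circ$ is constant.

We next check membership in $\mathcal P$. We have $\Lambda p_\theta=p^\circ(f_1\Lambda\theta_1+f_2\Lambda\theta_2)$ and $b_{j,\theta}=b_j^\circ+O(\|\theta\|_\infty)$ uniformly. Thus (2) and (S8) give
$$
\|m_j-\Lambda\theta_j\|\le C\|\theta\|_\infty(\|\Lambda\theta_1\|+\|\Lambda\theta_2\|)\qquad(j=0,1,2).
$$
If $\theta_j=0$, then $m_j=0$ exactly. Indeed, $\theta_0=0$ makes $\delta_\theta$ free of $v$, $\theta_1=0$ gives $Z\perp V\mid W$, and $\theta_2=0$ gives $W\perp V$.

The variances under $P_\theta$ are $s_j^\circ+O(\|\theta\|_\infty)$. The $C^\alpha$ norms of $p_\theta-p^\circ$ and $\mu_{a,\theta}-\mu_a^\circ$ are $O(\|\theta\|_{C^\alpha})$. Consequently, for $K$ sufficiently large, independently of $\varepsilon$, we have $P_\theta\in\mathcal P$ whenever
$$
\theta_j=0\ \ (j\notin J),\qquad \|\Lambda\theta_j\|\le M_j-\eta\ \ (j\in J),\qquad \|\Lambda(\mathbf 1^\top\theta)\|\le L, \tag{S9}
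$$
and $\|\theta\|_{C^\alpha}$ is small enough in terms of $\eta>0$ and $\varepsilon$.

### C.2 Lower bound in Theorem 1

**The prior.** Let $(e_k)_{k\in\mathbb Z^d}$ be the real orthonormal Fourier basis, indexed so that $\Lambda e_k=|k|^\gamma e_k$. Take $\Theta$ from Lemma 1 and set
$$
\theta=n^{-1/2}\sum_k\Theta(hk)^{1/2}\zeta_k\,e_k .
$$
The coordinates of the $\zeta_k\in\mathbb R^3$ are i.i.d. from a smooth, even, compactly supported density with variance at most one and Fisher information at most $(1-\varepsilon)^{-1}$. To obtain such a density, multiply a Gaussian density by the square of a wide smooth cutoff, normalize and rescale.

Each squared norm in (S9) is a sum of $O(h^{-d})$ independent terms of size $O(h^d)$. Its mean is at most a Riemann sum for the corresponding integral in Lemma 1. By Hoeffding's inequality, (S9) holds for some fixed $\eta>0$, except with probability $O(e^{-ch^{-d}})$ for a constant $c>0$.

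Fix $\beta\in(\alpha,\gamma)$. At each $v$, the independent centred summands of $\theta_j(v)$ have squared ranges summing to $O(h^{2\gamma})$. Hence
$$
\mathbb P\{|\theta_j(v)|>h^\beta\}\le2\exp(-ch^{2\beta-2\gamma}).
$$
The gradient of $\theta$ is bounded by a power of $n$. A union bound on a grid of polynomial size therefore gives $\|\theta\|_\infty\le2h^\beta$, except with probability $o(h^{2\gamma})$. Since $\theta$ has degree $O(1/h)$, Bernstein's inequality gives $\|\nabla\theta\|_\infty\le C\|\theta\|_\infty/h$. Thus $\|\theta\|_{C^\alpha}\le Ch^{\beta-\alpha}\to0$ on that event.

It follows that $P_\theta\in\mathcal P$ with prior probability $1-o(h^{2\gamma})$. When $\theta$ is too large to define $P_\theta$, draw the data from $P^\circ$ and retain the target (S8). Truncating $\widehat\tau$ to $[-2K,2K]$ does not increase its risk on $\mathcal P$. It also bounds the loss under the prior, since $\|\theta\|\le Ch^\gamma$ always. The maximum risk over $\mathcal P$ is therefore at least the Bayes risk minus $o(h^{2\gamma})$.

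**The Bayes risk.** We use the van Trees inequality in the following form (Gill and Levit, 1995). Suppose $\zeta$ has a smooth compactly supported prior density with information matrix at most $\mathcal I_0$. Suppose the likelihood is positive and continuously differentiable in $\zeta$, with bounded score and information at most $\mathcal I_1$. Then every statistic $T$ satisfies
$$
\mathbb E(T-z^\top\zeta)^2\ge z^\top(\mathcal I_0+\mathcal I_1)^{-1}z .
$$

Fix $k$ and condition on all $\zeta_{k'}$ with $k'\ne k$. With probability $1-o(1)$, uniformly in $k$, their contribution to $\theta$ has supremum norm at most $3h^\beta$. In that case (S7) equals $1+o(1)$ uniformly over the support of $\zeta_k$.

Under $P^\circ$, the $\psi_j^\circ$ are orthogonal and independent of $V$. The information for $\zeta_k$ in the whole sample is consequently at most
$$
\frac{1+o(1)}{1-\varepsilon}\,\Theta(hk)^{1/2}N^{-1}\Theta(hk)^{1/2}.
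$$
By (S8), the $k$th coefficient of $\tau_\theta-\tau^\circ$ is $z^\top\zeta_k$, with $z=n^{-1/2}\Theta(hk)^{1/2}\mathbf 1$. The van Trees inequality and (S1) bound its Bayes risk below by $\{1-\varepsilon-o(1)\}\mathcal B(\Theta(hk))/n$. By Parseval's identity, the total Bayes risk is at least
$$
\{1-\varepsilon-o(1)\}\,h^{2\gamma}\,h^d\sum_k\mathcal B(\Theta(hk))
\ge h^{2\gamma}\{(1-\varepsilon)(R^*-\varepsilon)-o(1)\}.
$$
Letting $\varepsilon\to0$ completes the proof. ∎

### C.3 Proof of Proposition 4

Take $\omega=1$ and $\pi=1/2$. Let the coordinates of $Z$ and $W$, and $k_0$ unobserved variables $E_i$, be i.i.d. uniform on $[0,1]$ and independent of $(V,A)$. Set $Y=(A-\tfrac12)\Psi$, where
$$
\Psi=\sum_{i=1}^{k_0}(E_i-\tfrac12)+\sum_{i=1}^{k_1}(Z_i-\tfrac12)+\sum_{i=1}^{k_2}(W_i-\tfrac12).
$$
The three sums are $\psi_0,\psi_1,\psi_2$, with variances $s_j$. Use this law in Web Appendix C.1, rescaling $\Psi$ with $Y$.

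Under every $P_\theta$, treatment is independent of $(V,U,\Psi)$, so $\mu_1=-\mu_0$. Both oracle pseudo-outcomes $\varphi_{\rm eff}$ and $\varphi_{\rm gDR}$ then equal $HY=\Psi$.

Choose $x$ as in Theorem 2(a), which is possible because $L\le\sum_jM_j$. Restrict to $\theta=x\vartheta$ for a scalar function $\vartheta$. Exchangeability gives $\mathbb E^\circ[\psi_j^\circ\mid\Psi]=(s_j/s)\Psi$. By (S7), the likelihood ratio of $(V,\Psi)$ is
$$
1+\vartheta(V)\Psi/s^\circ,\qquad s^\circ=(1-\varepsilon)s .
$$
This is (S7) with a single source of variance $s^\circ$, and the target is $\tau^\circ+\vartheta$.

Apply Lemma 1 with a single source of variance $s$ and roughness bound $L$. By Theorem 2(b), its constant is $\Pi(s)$. Use the resulting prior for $\vartheta$. Since $x_jL\le M_j$, the membership argument is unchanged, and Web Appendix C.2 proves (a).

For (b), we have $x_2=0$. Observing $(V,W,A,Y)$ is equivalent to observing $(V,W,A,\psi_0^\circ+\psi_1^\circ)$. By exchangeability, its likelihood ratio is
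$$
1+\vartheta(V)\frac{\psi_0^\circ+\psi_1^\circ}{s_0^\circ+s_1^\circ}.
$$
The same argument gives the lower bound $\Pi(s_0+s_1)$. ∎

## Web Appendix D: Smoother Nuisance Functions

We justify the last statement of the Remark in Section 2.3.

Suppose that $p$ is uniformly bounded in the Sobolev space of order $\gamma+\eta$ in $v$, with values in $L_2(du)$, for some $\eta\in(0,1]$. Since $b_j$ is bounded and $\alpha$-Hölder, (2) gives
$$
\|m_j\|\le C,\qquad\|m_j(\cdot+t)-m_j\|\le C(|t|^\alpha+|t|^\eta)\qquad(j=1,2).
$$
By the Kolmogorov–Riesz criterion, $m_1$ and $m_2$ lie in a fixed compact subset of $L_2$.

Suppose instead that the Fourier coefficients of $\delta$ in $v$ satisfy
$$
\sum_k(1+|k|)^{\gamma+1}\sup_u|\delta_k(u)|\le C .
$$
In $m_0=\int\{\Lambda(\delta p)-\delta\Lambda p\}\,du$, the pair $(k,l)$ contributes $(|k+l|^\gamma-|l|^\gamma)\int\delta_kp_l\,du$ at frequency $k+l$. Subadditivity when $\gamma\le1$, and the mean value theorem when $\gamma>1$, give
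$$
(1+|k+l|)^\alpha\,\big||k+l|^\gamma-|l|^\gamma\big|\le C(1+|k|)^{\gamma+1}(1+|l|)^\gamma .
$$
Young's convolution inequality and Assumption 1 now bound $m_0$ in the Sobolev space of order $\alpha$, whose balls are compact in $L_2$.

In either case, including the resulting compact set in $\mathcal K$ allows the corresponding $M_j$ to be zero. ∎
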